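# A stage order barrier for Runge–Kutta integration of linear diffusion equations with positive definite stage systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stage system of an implicit Runge–Kutta (RK) method for a finite element diffusion problem is positive definite for all time steps exactly when the symmetric part of the RK matrix is positive semidefinite. We study how much accuracy this property permits. An $s$-stage method of stage order $q\ge 2$ that has the property satisfies $s\ge 1/w_q\sim 0.2695\ldots\,q^2$, where $w_q$ is the smallest weight of the $q$-point Gauss rule on $[0,1]$. In particular, no collocation method with three or more stages has it. Conversely, algebraically stable methods of stage order $q$ and order $2q$ attain it with $\mathcal O(q^2)$ stages. For $q=1,\dots,5$ the least number of stages is exactly $1,2,4,6,9$.

Below the barrier, positive definiteness restricts the time step. Consider methods whose nodes lie in $[0,1]$, the largest being at least $1/2$, and let $q<s\le\theta/w_q$ with a fixed $\theta<1$. The best step size limit in this class is of the exact order $(s/q)^2/\lambda_{\max}(M^{-1}A)$, where $M$ and $A$ are the mass and stiffness matrices. This holds on every mesh and for every symmetric positive definite spatial preconditioner.

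**Keywords:** implicit Runge–Kutta method, stage order, order barrier, field of values, Chebyshev quadrature, parabolic equation

**MSC:** 65L06, 65M60, 65F35, 65D32

## 1. Introduction

The iterative solution of implicit Runge–Kutta (RK) equations is best understood when the system matrix is positive definite, meaning that its symmetric part is positive definite. We study this property for the linear finite element (FE) approximation of

$$
\partial_t u=\nabla\cdot(\mathbb D\nabla u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad u(\cdot,0)=u_0, \tag{1}
$$

where $\Omega$ is a bounded polygonal or polyhedral domain and $\mathbb D=\mathbb D(\boldsymbol x)$ is symmetric, bounded, and uniformly positive definite.

Huang, Kamenski, and Lang [11] estimate the conditioning of the stage system for (1) on anisotropic meshes, in a form suited to the residual bound of Eisenstat, Elman, and Schultz [5]. Their Theorem 5.1 has two cases, depending on the RK matrix $\Gamma$. If $\Gamma+\Gamma^T\ge0$, the estimate holds for all time steps. Otherwise it needs a restriction that can amount to $\Delta t=\mathcal O(h^2)$. Of the five methods they tabulate, the two with two stages fall into the first case and the three with three stages into the second. This raises the question of how accurate a method in the first case can be, and how mild the restriction can be in the second.

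Earlier work secures positivity by changing the inner product on the stages. Algebraically stable methods satisfy $B\Gamma+\Gamma^TB\ge0$, where $B$ is the diagonal matrix of the RK weights [3, 9]. Mardal, Nilssen, and Staff [13] use a more general weight matrix to analyse block preconditioners. Henríquez, Lee, and Rhebergen [10] introduce diagonal stage weights to obtain coercivity for Radau IIA methods. We are not aware of an accuracy barrier for the unweighted condition.

The result closest to ours belongs to quadrature theory. Bernstein [1] shows that an equal-weight rule of degree $2q-1$ for $\int_0^1 f\,dx$ needs at least $1/w_q$ nodes, where $w_q$ is the smallest weight of the $q$-point Gauss rule; see also the survey [6]. Kane [12] and Gilboa and Peled [7] determine the order of the number of nodes for Jacobi and doubling weights. These results do not answer our question, since $\Gamma+\Gamma^T\ge 0$ does not force the RK weights to be equal.

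We show that Bernstein's bound nevertheless holds, with the same constant, for every RK method of stage order $q\ge2$ with $\Gamma+\Gamma^T\ge0$ (Theorem 4.1). As in Bernstein's argument, a polynomial isolates the largest node. The new ingredient is a choice of this polynomial that can be certified by a sum of squares (Lemma 3.2). A known type of construction then shows that the bound has the right order and, after rounding up, is attained for $q\le5$ (Theorem 4.2). For methods a fixed factor below the barrier, with nodes in $[0,1]$ and largest node at least $1/2$, we find the sharp order of the time step restriction (Theorems 5.1 and 5.2).

Section 2 describes the stage system and Sect. 3 collects polynomial estimates. The barrier is proved in Sect. 4 and the time step bounds in Sect. 5. Examples and conclusions follow in Sects. 6 and 7.

## 2. The FE stage system and its symmetric part

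The linear FE approximation of (1) on any simplicial mesh reads $M\boldsymbol u'=-A\boldsymbol u$, with symmetric positive definite $M$ and $A$. Let $\Lambda=\lambda_{\max}(M^{-1}A)$. On a mesh that is uniform in the metric $\mathbb D^{-1}$, with element size $h$ in that metric, $\Lambda$ is of order $h^{-2}$ [11, Lemmas 3.1, 3.6, and 3.9].

An $s$-stage RK method has a real matrix $\Gamma=(\gamma_{ij})$, weights $b$, and nodes $c=\Gamma e$, where $e=(1,\dots,1)^T$. The nodes need not be distinct, and the largest is denoted by $c_{\max}$. With a symmetric positive definite spatial preconditioner $P$, the matrix of the stage system is

$$
\mathbb A_P=(I_s\otimes P^{-1/2})(I_s\otimes M+\Delta t\,\Gamma\otimes A)(I_s\otimes P^{-1/2}).
$$

We measure the failure of $\Gamma+\Gamma^T\ge0$ by

$$
\varepsilon=\varepsilon(\Gamma)=\max\{0,\,-\lambda_{\min}((\Gamma+\Gamma^T)/2)\}.
$$

**Lemma 2.1.** *For every $P$ and $\Delta t>0$, the matrix $\mathbb A_P$ is positive definite if and only if*

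$$
\Delta t\,\varepsilon\,\Lambda<1. \tag{2}
$$

*Proof.* Let $S=(\Gamma+\Gamma^T)/2$. The symmetric part of $\mathbb A_P$ is congruent to $I+\Delta t\,S\otimes M^{-1/2}AM^{-1/2}$, whose eigenvalues are $1+\Delta t\,\lambda_i(S)\lambda_j(M^{-1}A)$. ∎

Thus the sufficient condition of [11, Theorem 5.1], taken with $P=M$, is also necessary, and no choice of $P$ relaxes it.

Let $\mathbb P_n$ be the real polynomials of degree at most $n$. For a polynomial $f$ we write

$$
\hat f(x)=\int_0^xf(t)\,dt,\qquad f(c)=(f(c_1),\dots,f(c_s))^T,\qquad \mu(f)=\sum_{i=1}^s f(c_i).
$$

A method has *stage order $q$*, by which we always mean at least $q$, if

$$
\Gamma f(c)=\hat f(c)\quad\text{and}\quad b^Tf(c)=\hat f(1)\qquad\text{for all } f\in\mathbb P_{q-1}. \tag{3}
$$

These are the simplifying conditions $C(q)$ and $B(q)$ of [9]. For $q\ge2$ they imply $c\ne0$. Evaluating the quadratic form of $\Gamma+\Gamma^T+2\varepsilon I\ge0$ at $v'(c)$ gives

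$$
\mu\big((v^2)'\big)+2\varepsilon\,\mu\big((v')^2\big)\ge0\qquad\text{for all } v\in\mathbb P_q \text{ with } v(0)=0. \tag{4}
$$

Our lower bounds use only $c\neq0$ and the first identity in (3). Multiplying $\Gamma$ by a positive factor preserves both and multiplies $c$ and $\varepsilon$ by that factor. We may therefore rescale a positive $c_{\max}$ to any positive value.

## 3. Preliminary estimates for polynomials and quadrature rules

Let $L_q$ be the Legendre polynomial on $[0,1]$ with $L_q(1)=1$, and let $\sigma(x)=x(1-x)$. Denote the zeros of $L_q$ by $x_1<\dots<x_q=a_q$ and the Gauss weights by $w_{q,j}$, and put $w_q=w_{q,q}$. We use the classical formulas [15]

$$
(\sigma L_q')'+q(q+1)L_q=0,\qquad 1/w_{q,j}=\sigma(x_j)L_q'(x_j)^2. \tag{5}
$$

If $j_0$ is the first positive zero of the Bessel function $J_0$, the Mehler–Heine formula [15, Theorem 8.1.1] gives

$$
1-a_q\sim \frac{j_0^2}{4q^2},\qquad \frac1{w_q}\sim J_1(j_0)^2q^2=0.2695\ldots\,q^2\qquad(q\to\infty). \tag{6}
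$$

The function $\sigma (L_q')^2+q(q+1)L_q^2$ is symmetric about $1/2$, has derivative $(2x-1)(L_q')^2$, and equals $1/w_{q,j}$ at $x_j$. Hence the weights decrease strictly towards the endpoints. As they sum to one,

$$
q\,w_q<1\qquad\text{for } q\ge3. \tag{7}
$$

**Lemma 3.1.** *For $q\ge2$, $L_q^2\le1-3\sigma$ on $[0,1]$.*

*Proof.* We use the identity of Egerváry and Turán [4],

$$
1=L_q^2\Big(1+\sigma\sum_{j=1}^q\frac{w_{q,j}}{(x-x_j)^2}\Big).
$$

It holds because the difference of the two sides lies in $\mathbb P_{2q}$, vanishes at $0$ and $1$, and by (5) has a double zero at each $x_j$. The Gauss rule gives $\sum_jw_{q,j}(x-x_j)^2=\frac13-\sigma$. By the Cauchy–Schwarz inequality, the bracket is therefore at least $1+\sigma/(\frac13-\sigma)=1/(1-3\sigma)$. ∎

**Lemma 3.2.** *For $q\ge2$, let*

$$
g_q(x)=L_q(x)^2\Big(1+\frac{\sigma(x)}{(x-a_q)^2}\Big),\qquad F_q(x)=x-\hat g_q(x).
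$$

*Then $g_q\in\mathbb P_{2q-1}$, $g_q\ge0$ on $(-\infty,1]$, and $g_q(a_q)=1/w_q$. Moreover,*

$$
F_q=v_1^2+v_2^2\qquad\text{with } v_1,v_2\in\mathbb P_q,\quad v_1(0)=v_2(0)=0. \tag{8}
$$

*On $[0,1]$, we have $F_q(x)\le x$, $|v_j|\le1$, and $|v_j'|\le2q^2$.*

*Proof.* We drop the index $q$ and write $\sigma_a=\sigma(a)$. Since

$$
g(x)=\Big(\frac{L(x)}{x-a}\Big)^2\big(\sigma_a+(2a-1)(a-x)\big), \tag{9}
$$

$g$ has degree $2q-1$, double zeros at $x_1,\dots,x_{q-1}$, and a simple zero at $\xi=a^2/(2a-1)>1$. It is nonnegative to the left of $\xi$ and negative to the right. Further, $g(0)=g(1)=1$, and $g(a)=1/w_q>1$ by (5). The Gauss rule gives $\hat g(1)=1$. Thus $F$ has double zeros at $0$ and $1$.

We claim that $F\ge0$ on $\mathbb R$. For $q=2$, $F$ is a positive multiple of $\sigma^2$. Let $q\ge3$, so that $a\ge a_3=\frac12+\frac{\sqrt{15}}{10}$ and $\sigma_a\le\frac1{10}$. There are four ranges of $x$.

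(i) Let $x\le0$. Both factors in (9) are positive and decreasing there. Hence $g\ge g(0)=1$ and $F\ge0$.

(ii) Let $0\le x\le a-\frac13$. Then

$$
(a-x)^2-\big(\tfrac13-\sigma(x)\big)=a^2-\tfrac13-(2a-1)x\ge(1-a)\big(a-\tfrac23\big)>0.
$$

Lemma 3.1 yields $g\le(1-3\sigma)\big(1+\sigma/(\frac13-\sigma)\big)=1$ on this interval, so $F\ge0$.

(iii) Let $x=a-z$ with $2\sigma_a\le z\le\frac13$. The polynomial $L$ is orthogonal to $L/(t-a)$. It is also convex on $[a,1]$, so that $0\le L(t)\le(t-a)/(1-a)$ there. Therefore

$$
\int_0^a\frac{L(t)^2}{a-t}\,dt=\int_a^1\frac{L(t)^2}{t-a}\,dt\le\frac12 .
$$

For $t\le x$, (9) gives $g(t)\le(2a-1+\sigma_a/z)\,L(t)^2/(a-t)$. Consequently,

$$
F(x)\ge a-z-\frac12\Big(2a-1+\frac{\sigma_a}z\Big)=\frac{z(1-2z)-\sigma_a}{2z}.
$$

The numerator is concave in $z$. Its values at the ends of the range are $\sigma_a(1-8\sigma_a)$ and $\frac19-\sigma_a$, and both are positive.

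(iv) Let $x\ge a-2\sigma_a$. By (5),

$$
\frac1{a-x_{q-1}}\le\sum_{j<q}\frac1{a-x_j}=\frac{L''(a)}{2L'(a)}=\frac{2a-1}{2\sigma_a}<\frac1{2\sigma_a},
$$

so $a-2\sigma_a>x_{q-1}$. On $(x_{q-1},\xi)$ the function $\log g$ is strictly concave, and $g(a)>1=g(1)$. The set $\{t>x_{q-1}:g(t)>1\}$ is therefore an interval with right endpoint $1$. To the right of $x_{q-1}$, the function $F$ thus increases, decreases up to $1$, and increases again. It follows that $F(x)\ge\min\{F(a-2\sigma_a),F(1)\}=0$.

This proves the claim. A nonnegative polynomial on $\mathbb R$ is a sum of two squares, which together with $F(0)=0$ gives (8). On $[0,1]$ we have $g\ge0$ and hence $F(x)\le x\le1$. The bound on $v_j'$ is Markov's inequality. ∎

To localize near $x=1$ we use the Fejér polynomials $\phi_k\in\mathbb P_{k-1}$,

$$
\phi_k(x)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2,\qquad 1-x=\sin^2\vartheta,\quad 0\le\vartheta\le\frac\pi2 .
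$$

**Lemma 3.3.** *Let $k\ge1$, $x\in[0,1]$, and $z=k^2(1-x)$. Then $0\le\phi_{3k}\le\phi_k\le\min\{1,1/z\}$ and $\phi_k(1)=1$. If $z\le1$, then $\phi_k\ge\frac13$.*

*Proof.* The upper bounds follow from $|\sin nt|\le\min\{1,n|\sin t|\}$. If $z\le1$, then $k\vartheta\le\pi/2$. Hence $\sin k\vartheta\ge\frac2\pi k\sin\vartheta$ and $\phi_k\ge4/\pi^2$. ∎

Points $c_1,\dots,c_s\in[0,1]$ form an *equal-weight rule of degree $n$* for a weight function $\rho$ if $\mu(f)/s=\int_0^1f\rho\,dx\big/\int_0^1\rho\,dx$ for all $f\in\mathbb P_n$.

**Lemma 3.4** ([1, 6, 7]).

*(a) For $\rho=1$, equal-weight rules of degree $2q-1$ exist for every integer $s\ge C_0q^2$, where $C_0$ is an absolute constant. For $q=1,\dots,5$ they exist with $s=1,2,4,6,9$, respectively.*

*(b) If $\rho$ is integrable and $\sqrt\sigma\,\rho\ge\gamma>0$, equal-weight rules of degree $n$ exist for every integer $s\ge2n\gamma^{-1}\int_0^1\rho\,dx$.*

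The first statement in (a) is [7, Theorem 1.1] for the constant weight, and the five small rules are Chebyshev's. Part (b) is [7, Corollary 4.2] with an empty exceptional set, transferred to $[0,1]$. It rests on a theorem of Kane [12].

## 4. RK matrices with positive semidefinite symmetric part

### 4.1. The stage order barrier

**Theorem 4.1.** *Consider an $s$-stage RK method of stage order $q\ge2$, with arbitrary real nodes and weights. If $\Gamma+\Gamma^T\ge0$, then*

$$
s\ge1/w_q. \tag{10}
$$

*More generally, let $D=\operatorname{diag}(d_1,\dots,d_s)>0$ satisfy $D\Gamma+\Gamma^TD\ge0$, and let $c_k=c_{\max}$. Then*

$$
d_k\le w_q\,(d_1+\dots+d_s). \tag{11}
$$

*Proof.* It suffices to prove (11). As in (4), we have $\sum_id_i(v^2)'(c_i)\ge0$ for all $v\in\mathbb P_q$ with $v(0)=0$. The choice $v=x$ gives $\sum_id_ic_i\ge0$, so $c_{\max}>0$ because $c\ne0$.

Rescale so that $c_{\max}=a_q$. Then $g_q\ge0$ at all nodes. Adding the inequalities for the polynomials $v_1$ and $v_2$ in (8), we obtain

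$$
0\le\sum_id_iF_q'(c_i)=\sum_id_i-\sum_id_i\,g_q(c_i)\le\sum_id_i-\frac{d_k}{w_q}.\qquad∎
$$

**Corollary 4.1.**

*(a) No collocation method with $s\ge3$ stages satisfies $\Gamma+\Gamma^T\ge0$.*

*(b) A method of classical order $p\ge5$ with all $b_i>0$ and $\Gamma+\Gamma^T\ge0$ has $s\ge1/w_{\lfloor(p-1)/2\rfloor}$. In particular, $p=\mathcal O(\sqrt s)$.*

*Proof.* A collocation method has stage order $s$, so (a) follows from (7) and (10). For (b) we use an observation of Hairer [8]. If $2k+1\le p$, the order conditions give

$$
\sum_ib_i\Big(\sum_j\gamma_{ij}c_j^{k-1}-\frac{c_i^k}k\Big)^2=\frac{1-2+1}{k^2(2k+1)}=0 .
$$

Hence the method has stage order $\lfloor(p-1)/2\rfloor$, and (10) and (6) apply. ∎

**Remark 4.1.** Equality holds in (11) for the $q$-stage Gauss method with $D=\operatorname{diag}(b)$, so the constant is optimal for every $q$. Inequality (11) also gives $\max_i d_i/\min_i d_i\ge1/(s\,w_q)$. For collocation methods this lower bound is asymptotic to $0.2695\ldots\,s$. Stage weights such as those in [10] therefore cannot remain comparable to one another as $s$ grows.

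**Remark 4.2.** Let $\rho$ be a nonincreasing weight function on $[0,1]$. It is a mixture of indicator functions of intervals $[0,y]$, so $\int_0^1(v^2)'\rho\,dx\ge0$ whenever $v(0)=0$. The proof above then shows that every equal-weight rule of degree $2q-1$ for $\rho$ has at least $1/w_q$ nodes. The case $\rho=1$ is Bernstein's bound.

### 4.2. Methods with the least number of stages

The following coefficients have the form familiar from the $W$-transformation [9, Sect. IV.5] and from the symplectic methods of Sun [14]. The use of more nodes than Legendre modes also occurs in Hamiltonian boundary value methods [2]. We apply this form to equal-weight rules.

**Theorem 4.2.** *Let $c_1,\dots,c_s$ be an equal-weight rule of degree $2q-1$ for $\rho=1$, and set*

$$
b_i=\frac1s,\qquad\gamma_{ij}=\frac1{2s}\Big(1+\sum_{k=1}^q\big(L_k(c_i)L_{k-1}(c_j)-L_{k-1}(c_i)L_k(c_j)\big)\Big). \tag{12}
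$$

*This method satisfies $\Gamma+\Gamma^T\ge0$, is algebraically stable, and has stage order $q$ and order at least $2q$.*

*Consequently, the least number $s_*(q)$ of stages of a method of stage order $q$ with $\Gamma+\Gamma^T\ge0$ satisfies $1/w_q\le s_*(q)\le\lceil C_0q^2\rceil$. For $q\le5$ it is given in Table 1.*

**Table 1.** The barrier and the least number of stages.

| $q$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $w_q$ | $1$ | $\frac12$ | $\frac5{18}$ | $\frac{18-\sqrt{30}}{72}$ | $\frac{322-13\sqrt{70}}{1800}$ |
| $1/w_q$ | 1 | 2 | 3.6 | 5.749… | 8.441… |
| $s_*(q)$ | 1 | 2 | 4 | 6 | 9 |

*Proof.* The sum in (12) is skew-symmetric in $i$ and $j$, so $\Gamma+\Gamma^T=ee^T/s\ge0$. With $B=I/s$ this reads $B\Gamma+\Gamma^TB=bb^T$, which gives algebraic stability.

Let $0\le m\le q-1$ and $L_{-1}=0$. The rule integrates $L_kL_m$ exactly for $k\le q$, and hence

$$
\Gamma L_m(c)=\frac{\delta_{m0}}2\,e+\frac{L_{m+1}(c)-L_{m-1}(c)}{2(2m+1)}=\hat L_m(c).
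$$

This is $C(q)$, and it includes $\Gamma e=c$. Condition $B(2q)$ holds by assumption. For $f\in\mathbb P_{q-1}$ we have

$$
\Gamma^Tf(c)=\tfrac1s\,ee^Tf(c)-\Gamma f(c)=\hat f(1)\,e-\hat f(c),
$$

which is $D(q)$ because the weights are equal. By Butcher's theorem [9, Theorem IV.5.1], the conditions $B(2q)$, $C(q)$, and $D(q)$ imply order $2q$. The statements on $s_*(q)$ follow from Theorem 4.1 and Lemma 3.4(a), the lower bound for $q=1$ being trivial. ∎

Together with Corollary 4.1(b), this shows that the highest classical order attainable with $s$ stages, positive weights, and $\Gamma+\Gamma^T\ge0$ grows like $\sqrt s$.

## 5. The time step restriction below the barrier

For $s<1/w_q$, Theorem 4.1 gives $\varepsilon>0$. By (2), the step size limit is then $1/(\varepsilon\Lambda)$, so it remains to estimate $\varepsilon$.

### 5.1. A lower bound for $\varepsilon$

In this subsection the method has stage order $q\ge2$ and nodes in $[0,1]$. The symbol $C_\theta$ denotes positive constants that depend only on $\theta$.

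For an integer $k\ge1$, put $z=k^2(1-x)$. If $\varepsilon\le k^{-2}$, the symmetric bilinear form

$$
\mathcal B(f,\psi)=f(c)^T(\Gamma+\Gamma^T+2k^{-2}I)\,\psi(c)=\mu\big(f\hat\psi+\hat f\psi+2k^{-2}f\psi\big)
$$

is positive semidefinite on $\mathbb P_{q-1}$ and obeys the Cauchy–Schwarz inequality. The first lemma shows that the nodes then cannot cluster near $1$ on the scale $k^{-2}$.

**Lemma 5.1.** *Let $\varepsilon\le k^{-2}$, and let $f\in\mathbb P_{q-1}$ satisfy $0\le f\le\min\{1,z^{-2}\}$ on $[0,1]$. Then*

$$
\mathcal B(f,f)\le6k^{-2}\mu(f)\qquad\text{and}\qquad\mu(f)\le26\,s\,k^{-2}.
$$

*Proof.* The first bound follows from $f\le1$ and $\hat f(1)\le2k^{-2}$. Let $\beta=sk^{-2}$. We have $\mathcal B(1,1)\le4s$. Since $(1-x)f\le k^{-2}$, we also have $\mathcal B(f,1)\ge\mu(xf)\ge\mu(f)-\beta$. Thus either $\mu(f)\le\beta$ or $(\mu(f)-\beta)^2\le24\beta\mu(f)$. In both cases $\mu(f)\le26\beta$. ∎

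The next lemma shows that a high stage order requires such clustering. No attempt is made to optimize its constants.

**Lemma 5.2.** *If $s\le q^2/12000$, then $\varepsilon\ge c_{\max}\big(q/(6000\,s)\big)^2$.*

*Proof.* Rescale so that $c_{\max}=1$. We first note that $s\ge q$. Otherwise $\omega=\prod_i(x-c_i)$ would belong to $\mathbb P_{q-1}$, and (3) would give $\hat\omega(c)=0$. Then $\hat\omega$ would vanish at $1$ and at the next smaller point of $\{0,c_1,\dots,c_s\}$, although $\omega$ has no zero between them.

Let $k=\lfloor6000\,s/q\rfloor$, so that $5616\,s/q\le k\le q/2$. It suffices to derive a contradiction from $\varepsilon\le k^{-2}$.

Put $f=\phi_k^2$ and $\mu_0=\mu(f)$. By Lemmas 3.3 and 5.1,

$$
1\le\mu_0\le26\,s\,k^{-2}.
$$

Let $z_1,\dots,z_n$ be the values of $z$ at the nodes with $z\le1$. Since $f\ge\frac19$ at these nodes, $n\le9\mu_0$. Define

$$
\nu=\lceil25\mu_0\rceil,\qquad\psi_0=\phi_{3k}^{\,2(n+\nu+1)}\prod_{j=1}^n(z-z_j)^2 .
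$$

This polynomial belongs to $\mathbb P_{q-1}$, because

$$
\deg\psi_0<6k(n+\nu+1)\le216\,k\mu_0\le5616\,s/k\le q .
$$

At the nodes with $z\le1$, $\psi_0$ vanishes. For $z>1$, we have $|z-z_j|\le z$, $\phi_{3k}\le1/(9z)$, and $\phi_{3k}^2\le f$. Hence

$$
0\le\psi_0(c_i)\le81^{-n-\nu}f(c_i),\qquad i=1,\dots,s .
$$

We next bound the integral of $\psi_0$ from below. For $z\le\frac19$ we have $\phi_{3k}\ge\frac13$. By the extremal property of Legendre polynomials, the square of a monic polynomial of degree $n$ has integral at least

$$
\ell^{2n+1}\Big/\Big((2n+1)\tbinom{2n}{n}^2\Big)\ge\ell^{2n+1}16^{-n}
$$

over an interval of length $\ell$. Taking $\ell=\frac19$ in the variable $z$ gives

$$
\hat\psi_0(1)\ge k^{-2}\,9^{-(n+\nu+1)}\,9^{-(2n+1)}\,16^{-n}.
$$

The normalized polynomial $\psi=\psi_0/\hat\psi_0(1)$ therefore satisfies $0\le\psi(c_i)\le\delta k^2f(c_i)$, where

$$
\delta=81\cdot144^n\,9^{-\nu}\le9^{2+21\mu_0-25\mu_0}\le81^{-\mu_0}.
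$$

Since $0\le\hat\psi\le1$ on $[0,1]$, we get $\mathcal B(\psi,\psi)\le2(1+\delta)\delta k^2\mu_0\le4\delta k^2\mu_0$. All terms of $\mathcal B(f,\psi)$ are nonnegative, and the node at $1$ contributes at least $f(1)\hat\psi(1)=1$. Hence

$$
1\le\mathcal B(f,f)\,\mathcal B(\psi,\psi)\le24\mu_0^2\,81^{-\mu_0}\le\frac{24}{81},
$$

a contradiction. ∎

Closer to the barrier we use a localized version of (8).

**Lemma 5.3.** *If $0<\theta<1$ and $s\le\theta/w_q$, then $\varepsilon\ge c_{\max}/(C_\theta q^2)$.*

*Proof.* All rescalings below have a factor of at most $1/c_{\max}$. It therefore suffices to prove $\varepsilon\ge1/(C_\theta q^2)$ after rescaling.

With $c_{\max}=a_q$, inequality (4) for $v_1$ and $v_2$ gives

$$
16\,\varepsilon\,q^4s\ge1/w_q-s\ge(1/\theta-1)\,s .
$$

This settles every bounded range of $q$. We may thus assume that $q$ is large in terms of $\theta$.

*Parameters.* Choose $\eta\in(0,1)$ with $(1-\eta)/\theta\ge(1+\eta)^2+2\eta$. Fix a polynomial $r$ with $r(0)=0$ and

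$$
0\le(r^2)'\le1+\eta\ \text{ on }[0,2],\qquad(r^2)'\ge1\ \text{ on }[\eta/2,2].
$$

To obtain one, take $r_0(y)=\sqrt{1+\eta/2}\,\big(\sqrt{y+t^2}-t\big)$ with $t>0$. Then $r_0'>0$ and

$$
(r_0^2)'=(1+\eta/2)\big(1-t/\sqrt{y+t^2}\big),
$$

which exceeds $1$ on $[\eta/2,2]$ if $t$ is small. Let $r'$ be a sufficiently close uniform polynomial approximation of $r_0'$ on $[0,2]$.

Put $k=\lfloor\tau q\rfloor$ and $m=q-2k$, where $0<\tau\le1/(4\deg r)$. By (6), we can fix $\tau$ so small that, for all large $q$,

$$
9k^2(1-a_m)<1,\qquad\frac{\big(1-9k^2(1-a_m)\big)^2}{w_m}\ge\frac{1-\eta}{w_q},\qquad\frac{36}{k^2}\le\eta. \tag{13}
$$

Rescale so that $c_{\max}=a_m$. We may assume $\varepsilon\le k^{-2}$, since otherwise $\varepsilon>q^{-2}$.

*Test polynomials.* Let $f=\phi_k^2$ and $\chi=\hat f/\hat f(1)$. Lemma 3.3 gives $\hat f(1)\ge k^{-2}/9$ and $\hat f(x)\le k^{-2}/z$. Thus, on $[0,1]$,

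$$
0\le\chi'\le9k^2f,\qquad0\le\chi\le\min\{1,9/z\},\qquad\chi(a_m)\ge1-9k^2(1-a_m).
$$

Lemma 5.1, applied to $f$ and to $\chi^2/81$, yields

$$
\mu(f)+\mu(\chi^2)\le C_\theta\,s\,q^{-2}. \tag{14}
$$

Write $F_m=v_1^2+v_2^2$ as in (8), and set

$$
y=x(1+\eta-\chi^2),\qquad v_0=r(y),\qquad\Phi=v_0^2+(\chi v_1)^2+(\chi v_2)^2=r(y)^2+\chi^2F_m .
$$

The polynomials $v_0$, $\chi v_1$, and $\chi v_2$ lie in $\mathbb P_q$ and vanish at $0$, so (4) applies to each of them.

*The first term of (4).* On $[0,1]$ we have $y\in[0,2]$, $F_m\le x$, and $(\chi^2)'\ge0$. Hence

$$
\begin{aligned}
\Phi'&=\chi^2(1-g_m)+(\chi^2)'F_m+(r^2)'(y)\big(1+\eta-\chi^2-x(\chi^2)'\big)\\
&\le(1+\eta)^2-\chi^2g_m+x(\chi^2)'\big(1-(r^2)'(y)\big).
\end{aligned}
$$

For $x\ge\frac12$ the last term is nonpositive, because $y\ge\eta/2$. For $x<\frac12$ it is at most $\chi'\le36/k^2\le\eta$. We sum over the nodes and keep the term $-\chi^2g_m$ only at $a_m$. By (13),

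$$
\mu(\Phi')\le\big((1+\eta)^2+\eta\big)s-\frac{1-\eta}{w_q}\le-\eta s .
$$

*The second term of (4).* On $[0,1]$,

$$
|(\chi v_j)'|\le9k^2f+2q^2\chi\quad(j=1,2),\qquad|v_0'|\le C_\theta(1+k^2f).
$$

By (14) and $f^2\le f$, the squares of these three derivatives sum over the nodes to at most $C_\theta q^2s$. Inequality (4) now gives $\eta s\le2\varepsilon C_\theta q^2s$. ∎

**Theorem 5.1.** *Let $0<\theta<1$. Every RK method of stage order $q\ge2$ with nodes in $[0,1]$ and $s\le\theta/w_q$ satisfies*

$$
\varepsilon\ge\frac{c_{\max}}{C_\theta}\Big(\frac qs\Big)^2. \tag{15}
$$

*Proof.* If $s\le q^2/12000$, use Lemma 5.2. Otherwise $q^{-2}\ge12000^{-2}(q/s)^2$, and Lemma 5.3 applies. ∎

**Remark 5.1.** By (6) and (7), $\sup_{s\ge3}s\,w_s<1$. Hence there is a single absolute constant $C$ such that positive definiteness forces $\Delta t\,\Lambda\le C$ for every collocation method with $s\ge3$, nodes in $[0,1]$, and $c_{\max}\ge\frac12$. This covers the Gauss, Radau IIA, and Lobatto IIIA families. Up to the constant, it is the stability limit $\Delta t\,\Lambda\le2$ of the explicit Euler method.

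### 5.2. A matching upper bound for $\varepsilon$

**Theorem 5.2.** *For all $s>q\ge1$ there is an $s$-stage method of stage order $q$, with nodes in $[0,1]$ and $c_{\max}\ge\frac12$, such that*

$$
\varepsilon\le48\pi^2\Big(\frac qs\Big)^2. \tag{16}
$$

*Its stability function is that of the $(q+1)$-stage Radau IIA method.*

*Proof.* Let

$$
y=\min\Big\{\frac14,\Big(\frac{2\pi q}s\Big)^2\Big\},\qquad\rho=\max\big\{1,\sqrt{y/\sigma}\big\},\qquad\|f\|_\rho^2=\int_0^1f^2\rho\,dx .
$$

As nodes we take an equal-weight rule of degree $2q$ for $\rho$. If $s\ge4\pi q$, it exists by Lemma 3.4(b), since $\sqrt\sigma\rho\ge\sqrt y$ and $\int_0^1\rho\,dx\le\pi/2$. If $s<4\pi q$, then $\rho=1/(2\sqrt\sigma)$, and the $s$-point Gauss–Chebyshev rule has degree $2s-1\ge2q$. The mean of the nodes is $\frac12$, so $c_{\max}\ge\frac12$. The map $f\mapsto f(c)$ is a multiple of an isometry from $(\mathbb P_q,\|\cdot\|_\rho)$ onto a subspace $V\subset\mathbb R^s$.

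Let $R=(-1)^{q+1}(L_{q+1}-L_q)/2$. Then $R(0)=1$, $R(1)=0$, $|R|\le1$ on $[0,1]$, and $R$ is orthogonal to $\mathbb P_{q-1}$ in $L^2(0,1)$. For $f\in\mathbb P_q$, put $Tf=\hat f-\alpha R$, where $\alpha=\alpha(f)$ is chosen so that $Tf\in\mathbb P_q$. Define

$$
\Gamma f(c)=(Tf)(c),\qquad b^Tf(c)=\hat f(1)\qquad(f\in\mathbb P_q),
$$

and let $\Gamma$ and $b^T$ vanish on $V^\perp$.

For $f\in\mathbb P_{q-1}$ we have $\alpha=0$, so (3) holds. Moreover, $Tf$ interpolates $\hat f$ at the zeros of $R$, which are the Radau IIA nodes. On the invariant subspace $V$, which contains $e$, the triple $(\Gamma,b^T,e)$ is therefore similar to that of Radau IIA. The two stability functions thus agree.

It remains to estimate the quadratic form of $\Gamma$ on $V$. From $f=(Tf)'+\alpha R'$ we get $\int_0^1fR\,dx=-\alpha/2$. This gives the usual energy identity of discontinuous Galerkin time stepping,

$$
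\int_0^1f\,Tf\,dx=\tfrac12\hat f(1)^2+\tfrac12\alpha^2. \tag{17}
$$

Let $t=\min\{x,1-x\}$, so that $\sigma\ge t/2$. The function $\rho-1$ vanishes for $t\ge2y$ and is at most $\sqrt{2y/t}$ elsewhere. Its integral is therefore at most $8y$. On its support,

$$
|Tf|\le|\hat f(1)|+|\alpha|+\sqrt{2y}\,\|f\|_\rho .
$$

The Cauchy–Schwarz and Young inequalities give

$$
\begin{aligned}
\Big|\int_0^1f\,Tf\,(\rho-1)\,dx\Big|&\le\sqrt{8y}\,\|f\|_\rho\big(|\hat f(1)|+|\alpha|+\sqrt{2y}\,\|f\|_\rho\big)\\
&\le\tfrac12\hat f(1)^2+\tfrac12\alpha^2+12y\,\|f\|_\rho^2 .
\end{aligned}
$$

With (17), we obtain $\int_0^1f\,Tf\,\rho\,dx\ge-12y\|f\|_\rho^2$. Hence $\varepsilon\le12y$, which implies (16). ∎

**Corollary 5.1.** *Let $0<\theta<1$, $q\ge2$, and $q<s\le\theta/w_q$. Let $\Delta t_*$ be the supremum of the time steps for which $\mathbb A_P$ is positive definite, taken over all $s$-stage methods of stage order $q$ with nodes in $[0,1]$ and $c_{\max}\ge\frac12$. Then, for every mesh and every $P$,*

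$$
\frac1{48\pi^2}\Big(\frac sq\Big)^2\le\Delta t_*\,\Lambda\le C_\theta\Big(\frac sq\Big)^2 .
$$

*Proof.* Combine (2), (15), and (16). ∎

The condition $c_{\max}\ge\frac12$ holds automatically for nonnegative weights, because $b^Te=1$ and $b^Tc=\frac12$.

## 6. Examples

**Example 6.1.** The three methods with $\varepsilon>0$ in [11, Table 1] are three-stage collocation methods. By Corollary 4.1(a), no other choice of collocation nodes gives $\varepsilon=0$. Table 2 converts the values reported there into step size limits by (2).

**Table 2.** Step size limits for positive definiteness, valid for every $P$.

| Method | Order | $\varepsilon$ from [11] | Limit on $\Delta t\,\Lambda$ |
|---|---|---|---|
| Gauss | 6 | 0.0563 | 17.8 |
| Radau IIA | 5 | 0.0822 | 12.2 |
| Lobatto IIIA | 4 | 0.0736 | 13.6 |

**Example 6.2.** One additional stage removes the restriction. Chebyshev's four-point rule has degree five and the nodes

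$$
c_i=\frac12\pm\frac12\sqrt{\frac13\pm\frac2{3\sqrt5}},\qquad c\approx(0.102673,\ 0.406204,\ 0.593796,\ 0.897327)^T .
$$

Formula (12) with $q=3$ gives $b=e/4$ and $\Gamma=(ee^T+K)/8$, where

$$
K=-K^T\approx\begin{pmatrix}0&-1.136832&-1.107309&-0.934478\\1.136832&0&-0.779893&-1.107309\\1.107309&0.779893&0&-1.136832\\0.934478&1.107309&1.136832&0\end{pmatrix}.
$$

Like the three-stage Gauss method, this method has order six and stage order three. Its stage system is positive definite for all time steps, so the unrestricted estimate of [11, Theorem 5.1] applies to it.

## 7. Conclusions

A stage system that is positive definite for all time steps requires at least $1/w_q$ stages for stage order $q$ (Theorem 4.1). This quadratic growth is optimal, and the rounded bound is exact for $q\le5$ (Theorem 4.2). For methods with nodes in $[0,1]$, $c_{\max}\ge\frac12$, and $q<s\le\theta/w_q$, the best step size limit is of order $(s/q)^2/\Lambda$ (Corollary 5.1). The mesh and the diffusion matrix enter only through $\Lambda$.

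These statements concern positive definiteness in the Euclidean inner product on the stages. They do not imply that unrestarted GMRES fails for larger steps, and they do not affect the successive solution strategy of [11]. Diagonal stage weights can restore positivity, but only if they are sufficiently nonuniform (Remark 4.1).

We have not determined $s_*(q)$ exactly for $q\ge6$. We also do not know whether the bound $p=\mathcal O(\sqrt s)$ on the classical order remains true when zero or negative weights are allowed.
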